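# Strong self-concordance in a fixed norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\mu$-strongly convex function with an $L$-Lipschitz Hessian is strongly self-concordant with constant $M=L/\mu^{3/2}$. We ask whether, conversely, strong self-concordance is this classical assumption written in a well-chosen norm. We show that it nearly is. In every dimension, a strongly self-concordant function is $1$-strongly convex in a single norm in which the second differences of its Hessian with step $h$ are at most $9M\|h\|$. For first differences, the converse holds up to a factor $8$ in dimension two and fails by an unbounded factor from dimension three on. We also determine the loss. On the sublevel set $M^2(f-f^*)\le\Delta$ in dimension $n\ge5$, its worst-case order is $\Delta^{5/24}$ for the best norm and $\min\{n\Delta^{5/24},\Delta^{5/8}\}$ for the best Euclidean norm.

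## 1 Introduction

Newton's method does not depend on the choice of coordinates, but its classical analysis does. That analysis fixes a norm and assumes that the objective is $\mu$-strongly convex with an $L$-Lipschitz Hessian [1]. Nesterov and Nemirovski [2] removed the norm by measuring the third derivative against the Hessian at the same point. Rodomanov and Nesterov [3] introduced strong self-concordance, in which the Hessians may be taken at arbitrary points. That is,
$$
\nabla^2f(y)-\nabla^2f(x)\preceq M\|y-x\|_z\,\nabla^2f(w)\qquad\text{for all }x,y,z,w\in\mathbb R^n, \tag{1.1}
$$
where $\|\cdot\|_z$ is the norm induced by the Hessian at $z$.

This condition now underlies the analysis of several Newton-type methods. In [3, 4], it led to explicit superlinear rates for quasi-Newton methods, and in [5] to an affine-invariant global analysis of BFGS. A weaker variant was used in [6] for a damped Newton method and in [7] for boosting. For the pure Newton method, Tsipinakis and Parpas [8] showed that (1.1) gives a better local estimate, on a larger region, than the standard one for self-concordant functions.

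The usual way to verify (1.1) is through the classical assumption, which gives $M=L/\mu^{3/2}$ [3, Example 4.1]. That assumption has its own benefits. In [10], the cubic Newton method of [9] was shown to have better guarantees under it than those obtained from self-concordance. The choice of a best norm has been studied for first-order methods in [11]. To our knowledge, however, it has not been asked whether some norm recovers the constant $M$.

This paper answers that question. We show that one norm, in general not Euclidean, recovers $M$ up to a factor $9$, provided that Lipschitz continuity of the Hessian is replaced by Zygmund's condition on second differences [12]. For Lipschitz continuity itself, we find the worst-case order of the best ratio $L/(M\mu^{3/2})$:

| Region | Best norm | Best Euclidean norm |
|---|---|---|
| $\mathbb R^n$, $n\le2$ | $1$ | $1$ |
| Hessians within a factor $\kappa$, $n\ge3$ | $\sqrt\kappa$ | $\sqrt\kappa\,\min\{n,\kappa\}$ |
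| $M^2(f-f^*)\le\Delta$, $n\ge5$ | $\Delta^{5/24}$ | $\min\{n\Delta^{5/24},\Delta^{5/8}\}$ |

As a consequence, the cubic Newton method with a fixed parameter can be arbitrarily slow in every norm. Doubling the Hessian in its model restores the classical bound for its first phase.

## 2 Preliminaries

Throughout, $f\in C^2(\mathbb R^n)$ has a positive definite Hessian $H(x):=\nabla^2f(x)$. We write $|\cdot|$ for the standard Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The local norm and the Newton decrement are
$$
\|u\|_x:=(u^TH(x)u)^{1/2},\qquad \lambda(x):=\left(\nabla f(x)^TH(x)^{-1}\nabla f(x)\right)^{1/2}.
$$

**Definition 2.1.** The function $f$ is strongly self-concordant with constant $M>0$ if (1.1) holds.

Exchanging $x$ and $y$ makes (1.1) two-sided, so it is equivalent to
$$
|u^T(H(y)-H(x))v|\le M\|y-x\|_z\|u\|_w\|v\|_w\qquad\text{for all }x,y,z,w,u,v. \tag{2.1}
$$

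**Definition 2.2.** For a convex set $\Omega\subseteq\mathbb R^n$, let $N_\Omega(f)$ be the infimum of $L/\mu^{3/2}$ over all norms $\|\cdot\|$ and all $\mu>0$, $L\ge0$ such that
$$
\|u\|_x^2\ge\mu\|u\|^2,\qquad |u^T(H(y)-H(x))v|\le L\|y-x\|\|u\|\|v\| \tag{2.2}
$$
for $x,y\in\Omega$ and $u,v\in\mathbb R^n$. Let $E_\Omega(f)$ be the same infimum over Euclidean norms $(u^TQu)^{1/2}$, $Q\succ0$. We omit the subscript when $\Omega=\mathbb R^n$.

For any norm, (2.2) on $\mathbb R^n$ implies (2.1) with $M=L/\mu^{3/2}$. Replacing $f$ by $M^2f$ makes $M=1$ and divides $N_\Omega$ and $E_\Omega$ by $M$. We will use two known results.

**Theorem 2.1** ([8, Theorem 3.1]). *If $f$ is strongly self-concordant, the pure Newton method satisfies $\lambda(x_{k+1})\le\frac12\sqrt{1+M\lambda(x_k)}\,M\lambda(x_k)^2$.*

**Theorem 2.2** (John [15]). *Let $B\subset\mathbb R^n$ be a symmetric convex body whose enclosing ellipsoid of least volume is $\{|u|\le1\}$. Then $B\supseteq\{|u|\le n^{-1/2}\}$, and there are unit vectors $u_i\in B$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^T=I$.*

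## 3 A fixed norm for strongly self-concordant functions

In this section $f$ is strongly self-concordant with constant $M$, and in the proofs we take $M=1$. We first construct the norm and bound the second differences of $H$. We then estimate $N_\Omega$ and $E_\Omega$. Let
$$
K:=\{u:\ \|u\|_z\le1\text{ for some }z\in\mathbb R^n\}.
$$
We need two auxiliary lemmas. The first is elementary and may well be known.

**Lemma 3.1.** *The set $K$ is bounded. Hence $f$ is strongly convex and has a Lipschitz Hessian.*

*Proof.* Otherwise there are unit vectors $u_i\to u$ and points $z_i$ with $\|u_i\|_{z_i}\to0$. Taking $y=x+tu_i$, $z=z_i$ and $w=0$ in (2.1) gives $H(x+tu)=H(x)$ for all $x,t$. Thus $\nabla f(x+tu)-\nabla f(x)$ does not depend on $x$, and neither does its derivative $a:=H(x)u$ at $t=0$. Then
$$
a^Tu_i=u^TH(z_i)u_i\le(a^Tu)^{1/2}\|u_i\|_{z_i}\to0,
$$
contradicting $a^Tu>0$. Lipschitz continuity is (2.1) with $z=w=0$. ∎

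The question is therefore one of constants. We denote the minimizer of $f$ by $x^*$ and set $f^*:=f(x^*)$.

**Lemma 3.2.** *For all $x,y$ there is a symmetric trilinear form $T$ such that, for all $h,u,v,z,w$,*
$$
u^T(H(y)-H(x))v=T[y-x,u,v],\qquad |T[h,u,v]|\le M\|h\|_z\|u\|_w\|v\|_w. \tag{3.1}
$$

*Proof.* Let $f_\varepsilon$ be a standard mollification of $f$. Its Hessian is an average of translates of $H$. So (2.1) holds with $\nabla^2f_\varepsilon$ on the left and the local norms of $f$ on the right. The forms $\int_0^1D^3f_\varepsilon(x+t(y-x))\,dt$ therefore satisfy the inequality in (3.1). Any limit point as $\varepsilon\to0$ satisfies both claims. ∎

In particular, $|T[a,b,b]|\le M$ for $a,b\in K$. As we will see, there is no such bound for three different elements of $K$.

Let $p$ be the norm whose unit ball is the closed convex hull of $K$. It is the largest norm below all the local norms. We can now state our first main result.

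**Theorem 3.1.** *For all $x,h,u,v\in\mathbb R^n$ we have $\|u\|_x\ge p(u)$ and*
$$
\left|u^T\big(H(x+h)-2H(x)+H(x-h)\big)v\right|\le9M\,p(h)\,p(u)\,p(v). \tag{3.2}
$$

*Proof.* The first claim holds by construction. For $u,v\in K$ let $\phi_{uv}(x):=u^TH(x)v$. By Lemma 3.2,
$$
|\phi_{uv}(x+su)-\phi_{uv}(x)|=|s\,T[v,u,u]|\le|s|,
$$
and the same holds for a step $sv$. Define
$$
\delta_u^tg(x):=\frac{g(x+tu/2)-g(x-tu/2)}{t},\qquad \delta_{uv}^t:=\delta_u^t\delta_v^t .
$$
These operators commute. The value $\delta_{uv}^tf(x)$ is the mean of $\phi_{uv}(x+su+s'v)$ over $|s|,|s'|\le t/2$. Hence
$$
\sup|\delta_{uv}^tf-\phi_{uv}|\le\frac t2,\qquad\text{while}\qquad \sup|\delta_{uv}^tg|\le\frac4{t^2}\sup|g|\ \text{ for every }g. \tag{3.3}
$$

Let $Z(t)$ be the supremum of $|\delta_{uv}^t\phi_{ab}(x)|$ over $x\in\mathbb R^n$ and $u,v,a,b\in K$. By Lemma 3.1, $Z(t)$ is finite and tends to zero as $t\to\infty$. We have the identity
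$$
\delta_{uv}^t\phi_{ab}-\delta_{ab}^{2t}\phi_{uv}=\delta_{uv}^t\big(\phi_{ab}-\delta_{ab}^{2t}f\big)+\delta_{ab}^{2t}\big(\delta_{uv}^tf-\phi_{uv}\big).
$$
By (3.3), the right side is at most $4/t+1/(2t)$ in absolute value. Thus $Z(t)\le Z(2t)+9/(2t)$, and iterating gives $Z(t)\le9/t$.

Now fix $u,v\in K$ and let $\Gamma:=\delta_{uv}^tf$. For $a,b\in K$,
$$
|a^T\nabla^2\Gamma(x)\,b|=|\delta_{uv}^t\phi_{ab}(x)|\le9/t .
$$
By bilinearity this extends to the convex hull of $K$, so $|h^T\nabla^2\Gamma(x)h|\le9p(h)^2/t$ for all $x,h$. Together with (3.3), this yields
$$
|\phi_{uv}(x+h)-2\phi_{uv}(x)+\phi_{uv}(x-h)|\le\frac{9p(h)^2}{t}+2t .
$$
Taking $t=2p(h)$ proves (3.2) for $u,v\in K$. Bilinearity gives it for all $u,v$. ∎

In a fixed dimension, passing from smoothness in separate directions to Zygmund regularity by comparing dyadic scales is classical; see [13]. The point of Theorem 3.1 is that the constant is absolute.

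Dropping the positive term $H(x-h)$ from (3.2) gives a Hessian comparison in the fixed norm:
$$
\|u\|_y^2\le2\|u\|_x^2+9M\,p(y-x)\,p(u)^2\qquad\text{for all }x,y,u. \tag{3.4}
$$
This is enough for the argument of Nesterov and Polyak [9], once the quadratic term of their model is doubled.

**Corollary 3.1.** *Suppose $x_{k+1}-x_k$ minimizes $m_k(h):=\nabla f(x_k)^Th+\|h\|_{x_k}^2+\frac32Mp(h)^3$. Then $\Delta_k:=M^2(f(x_k)-f^*)$ satisfies*
$$
\Delta_{k+1}\le(1-\theta_k/8)\,\Delta_k,\qquad\theta_k:=\min\{1,(36\Delta_k)^{-1/4}\}.
$$

*Proof.* Insert (3.4), in both directions, into Taylor's formula with integral remainder. This gives
$$
\tfrac14\|h\|_x^2-\tfrac34p(h)^3\le f(x+h)-f(x)-\nabla f(x)^Th\le\|h\|_x^2+\tfrac32p(h)^3 .
$$
Therefore, for every $h$,
$$
\Delta_{k+1}-\Delta_k\le m_k(h/4)\le\tfrac14\left(f(x_k+h)-f(x_k)+p(h)^3\right).
$$
Take $h=\theta_k(x^*-x_k)$. Convexity gives $f(x_k+h)-f(x_k)\le-\theta_k\Delta_k$. Strong convexity in $p$ gives $p(h)^3\le\theta_k^3(2\Delta_k)^{3/2}\le\theta_k\Delta_k/2$. ∎

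Thus $\Delta_k\le1$ after $O(\Delta_0^{1/4})$ steps. The norm $p$ is an input of this scheme, and we make no claim about the cost of computing it.

We now turn to first differences of the Hessian.

**Theorem 3.2.** *The following bounds hold.*

1. *If $n\le2$, then $E(f)\le8M$.*
2. *If $H(x)\preceq\kappa H(y)$ for all $x,y\in\Omega$, then $N_\Omega(f)\le\sqrt\kappa\,M$ and $E_\Omega(f)\le\sqrt\kappa\,\min\{3n,\kappa\}\,M$.*

*Proof.* It suffices to bound the forms $T$ of Lemma 3.2.

1\. For $n=1$, the norm $p$ has $\mu=L=1$. For $n=2$, let $u_1,u_2$ maximize $|\det(u_1,u_2)|$ over the closure of $K$. For $u=a_1u_1+a_2u_2$ set $\|u\|^2:=(a_1^2+a_2^2)/2$. By Cramer's rule $|a_i|\le1$ on $K$, so we may take $\mu=1$. Every entry $T[u_i,u_j,u_l]$ has a repeated index, so its absolute value is at most $1$. Since $|a_1|+|a_2|\le2\|u\|$, we may take $L=8$.

2\. Let $\mathcal H$ be the closure of $H(\Omega)$. It is a compact set of positive definite matrices, and (3.1) extends to the norms they induce. Let $K_\Omega$ be the union of the unit balls of these norms, and let $p_\Omega$ be the norm with unit ball $B:=\operatorname{conv}K_\Omega$.

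If $h,u,v\in K_\Omega$, choose $A\in\mathcal H$ with $u^TAu\le1$. Then $v^TAv\le\kappa$, so $|T[h,u,v]|\le\sqrt\kappa$. By trilinearity, $p_\Omega$ satisfies (2.2) with $\mu=1$ and $L=\sqrt\kappa$. Also, any local norm at a point of $\Omega$ has $\mu=1/\kappa$ and $L=1$, so $E_\Omega\le\kappa^{3/2}$.

For the remaining bound, choose coordinates in which Theorem 2.2 applies to $B$. The vectors $u_i$ are extreme points of $B$, so $u_i^TA_iu_i\le1$ for some $A_i\in\mathcal H$. Since $\sum_ic_i=n$, the matrix $\bar A:=\frac1n\sum_ic_iA_i$ satisfies $\bar A\preceq\kappa H(x)$ on $\Omega$. Moreover, $I\preceq H(x)$ on $\Omega$, and
$$
|T[h,\cdot,v]|^2=\sum_ic_i\,T[h,u_i,v]^2\le p_\Omega(h)^2\sum_ic_i\,v^TA_iv\le n^2|h|^2\,v^T\bar Av .
$$
Hence $Q:=\frac23I+\frac1{3\kappa}\bar A$ gives $\mu=1$ and $L=\frac32n\sqrt{3\kappa}\le3n\sqrt\kappa$. ∎

A descent method stays in a sublevel set $S_\Delta:=\{x:M^2(f(x)-f^*)\le\Delta\}$. There, (1.1) directly gives $\kappa=O(\sqrt\Delta)$. Convexity improves this.

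**Theorem 3.3.** *Let $\Delta\ge1$. Then $H(x)\preceq16\Delta^{5/12}H(z)$ for all $x,z\in S_\Delta$, and consequently*
$$
N_{S_\Delta}(f)\le4\Delta^{5/24}M,\qquad E_{S_\Delta}(f)\le\min\{12n\Delta^{5/24},\,64\Delta^{5/8}\}\,M .
$$

*Proof.* Assume $f^*=0$ and let $\|u\|_z=1$. For $s\in[0,1]$ put $x_s:=x+s(z-x)$ and $a(s):=\|u\|_{x_s}^2$. For some $w$ on the segment,
$$
\tfrac14\|z-x\|_w^2=f(x)+f(z)-2f(x_{1/2})\le2\Delta .
$$
By (2.1), the function $a$ is therefore $\sqrt{8\Delta}$-Lipschitz.

The function $\Phi(s,t):=f(x_s+tu)+f(x_s-tu)$ is convex. By (2.1) and Taylor's formula,
$$
|\Phi(s,t)-2f(x_s)-a(s)t^2|\le|t|^3/3 .
$$
For $s\le1/2$ and $t>0$, the inequality $\Phi(s,t/2)\le\frac12\Phi(0,0)+\frac12\Phi(2s,t)$ thus implies
$$
\frac{a(s)t^2}4-\frac{t^3}{24}\le2\Delta+\frac{a(2s)t^2}2+\frac{t^3}6 .
$$
With $t=\Delta^{1/3}$ we get $a(s)\le2a(2s)+9\Delta^{1/3}$. Since $a(1)=1$, it follows that $a(2^{-j})\le10\cdot2^j\Delta^{1/3}$ for all integers $j\ge0$. Choosing $2^j\le\Delta^{1/12}<2^{j+1}$, we obtain
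$$
a(0)\le10\cdot2^j\Delta^{1/3}+2^{-j}\sqrt{8\Delta}\le16\Delta^{5/12}.
$$
Theorem 3.2 gives the rest. ∎

## 4 Sharpness of the estimates

In this section we show that the orders above are attained. We first construct a function whose Hessian is small in different directions at different points. We then insert large mixed third derivatives that (1.1) does not detect. The letters $c,C$ denote positive absolute constants, and derivatives are measured in the Euclidean operator norm.

The first lemma is a logarithmic cutoff. This is the classical device for showing that one derivative is not controlled in the supremum norm by others of the same order; see [14] for that phenomenon.

**Lemma 4.1.** *Let $P$ be a homogeneous polynomial of degree $d\ge1$, and let $\varepsilon>0$. There is a smooth function $\widetilde P$, supported in $\{|x|\le\varepsilon\}$ and equal to $P$ near $0$, whose derivatives of orders $0,\dots,d-1$ are at most $\varepsilon$, and such that $\|D^d\widetilde P(x)-\theta(x)D^dP\|\le\varepsilon$ for some $\theta(x)\in[0,1]$.*

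*Proof.* Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\theta(x):=\eta(\delta\ln|x|)$ and $\widetilde P:=\theta P$. For $1\le j\le d$ we have $D^j\theta=O(\delta|x|^{-j})$ and $D^{d-j}P=O(|x|^j)$. The support lies in $\{|x|\le e^{-1/\delta}\}$. Leibniz's rule gives the claims for small $\delta$. ∎

The next lemma is the core of the construction.

**Lemma 4.2.** *Let $n\ge3m$ and $\tau\ge1$. Suppose $F\in C^2(\mathbb R^n)$ satisfies the following with an absolute constant $C_0\ge1$.*

- **(F1)** *$\nabla^2F$ is $C_0$-Lipschitz in the standard Euclidean norm.*
- **(F2)** *For each $w$ there is $j\le3m$ such that, for all $u$ and with $\alpha:=\sum_{i\le3m,\,i\ne j}|u_i|$,*
$$
|u|^2+\tau\alpha(\alpha+|u_j|)\le C_0\,u^T\nabla^2F(w)u .
$$
- **(F3)** *There are points $z_1,\dots,z_{3m}$ with $e_i^T\nabla^2F(z_i)e_i\le C_0$.*

*Then, for every open ball $U$, there is a function $f$ with $|f-F|\le1$ and $\frac9{10}\nabla^2F\preceq\nabla^2f\preceq\frac{11}{10}\nabla^2F$ that is strongly self-concordant with an absolute constant $M_0$. For every convex $\Omega$ containing $U$ and the points $z_i$,*
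$$
N_\Omega(f)\ge c\,\tau,\qquad E_\Omega(f)\ge c\,\tau m^{3/2}.
$$

*Proof.* Split the first $3m$ coordinates of a vector $u$ into three blocks $u^1,u^2,u^3$ of length $m$. For $s\in\{\pm1\}^{3m}$ let
$$
P_s(x):=2C_0\tau\prod_{a=1}^3(s^a)^Tx^a .
$$
Choose distinct points $o_s\in U$ and put $f:=F+\sum_s\widetilde P_s(\cdot-o_s)$. Take $\varepsilon\le1/(10C_0)$ so small that the supports are disjoint. The comparisons with $F$ then follow from Lemma 4.1 and (F2).

Let $h=y-x$. Integrating $D^3(f-F)$ along the segment and using (F1), we find
$$
\begin{aligned}
u^T(H(y)-H(x))u\le{}&(C_0+1)|h||u|^2\\
&+4C_0\tau\left(|h^1|_1|u^2|_1|u^3|_1+|h^2|_1|u^1|_1|u^3|_1+|h^3|_1|u^1|_1|u^2|_1\right).
\end{aligned}
$$
By (F2), $|h|$ and $|h^a|_1$ are at most $C\|h\|_z$ for every $z$. Of two different blocks, at most one contains $j$. So (F2) also bounds $|u|^2$ and $\tau|u^a|_1|u^b|_1$, for $a\ne b$, by $C\|u\|_w^2$ for every $w$. This proves (1.1).

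Now let a norm satisfy (2.2) on $\Omega$, scaled so that $\mu=1$. By (F3), $\|e_i\|^2\le2C_0$ for $i\le3m$. Let $v_a$ equal $s^a$ on block $a$ and zero elsewhere. Near $o_s$ we have $f=F+P_s(\cdot-o_s)$. Comparing the Hessians at $o_s$ and $o_s+tv_1$ for small $t$ gives
$$
L\|v_1\|\|v_2\|\|v_3\|\ge2C_0\tau m^3-C_0m^{3/2}\ge C_0\tau m^3 .
$$
Since $\|v_a\|\le Cm$, we get $L\ge c\tau$. If the norm is Euclidean, the mean of $\|v_a\|^2$ over the signs is at most $2C_0m$. We can then choose the signs in each block so that $\|v_a\|\le C\sqrt m$, which gives $L\ge c\tau m^{3/2}$. ∎

In both applications we take a parameter $\nu\ge m$ and set $\tau:=\sqrt{\nu/m}$. The conclusions then read
$$
N_\Omega(f)\ge c\sqrt\nu\quad\text{for }m=1,\qquad E_\Omega(f)\ge c\,m\sqrt\nu . \tag{4.1}
$$

**Theorem 4.1.** *Let $n\ge3$ and $\kappa\ge2$. There are smooth strongly self-concordant functions $f_1,f_2$ with $M=1$, each satisfying $H(x)\preceq\kappa H(y)$ on $\mathbb R^n$, such that*
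$$
N(f_1)\ge c\sqrt\kappa,\qquad E(f_2)\ge c\sqrt\kappa\,\min\{n,\kappa\}.
$$

*Proof.* Let $\nu:=\kappa/2$ and $m\le\min\{n/3,\nu\}$. Apply Lemma 4.1 to $P_j(x):=\frac{\nu-1}2x_j^2$ with $\varepsilon=1/10$, and put
$$
F_0(x):=\frac\nu2|x|^2-\sum_{j\le3m}\widetilde P_j(x-e_j),\qquad F(x):=R^2F_0(x/R).
$$
For large $R$, (F1) holds. Property (F3) holds with $z_j=Re_j$. The supports are disjoint, so for each $w$ there is $j\le3m$ with
$$
\frac9{10}\Big(u_j^2+\nu\sum_{i\ne j}u_i^2\Big)\le u^T\nabla^2F(w)u\le\frac{11}{10}\nu|u|^2 .
$$
Since $\tau^2\alpha^2\le3\nu\sum_{i\ne j}u_i^2$, (F2) follows.

Let $f$ be given by Lemma 4.2. Its Hessians are within a factor $(11/9)^2\nu\le\kappa$ of each other. Multiply $f$ by $M_0^2$, and use (4.1) with $m=1$ and with $m=\lfloor\min\{n/3,\nu\}\rfloor$. ∎

The same $F$ shows that the norm in Theorem 3.1 cannot be taken Euclidean. Let $n=3m$, with $\nu=m$ a large power of two. Let $s_1,\dots,s_m$ be the rows of a Hadamard matrix, placed in the first block, and put
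$$
f(x):=F(x)+\ln\sum_je^{s_j^Tx}.
$$
The added term is convex, and its second and third derivatives are bounded by $C$ in the $\ell_1$ norm. So $f$ is strongly self-concordant with an absolute constant, and $\|e_i\|_{z_i}\le C$.

For a Euclidean norm below all local norms, $\sum_j\|s_j\|^2=m\sum_{i\le m}\|e_i\|^2\le Cm^2$. Hence some $h=s_j/m$ has $\|h\|\le Cm^{-1/2}$. At the point $th$, the added term equals $\ln(e^t+m-1)$. The second difference of its second derivative, at $t=\ln(m-1)$ with step $1$, exceeds $1/10$ in absolute value, while $F$ contributes $O(m^{-3/2})$. The constant in (3.2) for this norm is therefore at least $c\,n^{3/2}$.

In Theorem 4.1 the points $z_j$ may have very large function values. To place them in a prescribed sublevel set, we will use extra variables that control the curvature.

**Lemma 4.3.** *For $\nu\ge1$ there is a smooth convex function $g\ge0$ on $\mathbb R^2$ with $\|D^3g\|\le C$ and*
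$$
g(a,b)=\frac{\nu^2a^2}{\sqrt{a^2+(\nu+b)^2}+\nu+b}\qquad\text{for }b\ge0. \tag{4.2}
$$
*For $|a|\le\nu/2$ and any $b$, its second derivative $g''$ at $(a,b)$ in the direction $(u,v)$ satisfies*
$$
\nu|u|\le C\sqrt{(\nu+|b|)\,g''}+2|a||v| . \tag{4.3}
$$

*Proof.* The scaling $\nu^3g(a/\nu,b/\nu)$ reduces the claim to $\nu=1$. Let $\psi$ be smooth and even, with $\psi(t)=|t|$ for $|t|\ge1$ and $\psi''>0$ on $(-1,1)$. Put $\beta:=1+b$, $\rho:=\sqrt{a^2+\beta^2}$ and $g:=\psi(\rho)-\beta$. Only (4.3) needs checking.

If $\rho\le3/4$, then $\nabla^2g\succeq cI$, which suffices. Otherwise $|\beta|\ge1/2\ge|a|$, and
$$
g''\ge\frac{\psi'(\rho)}{\rho^3}(\beta u-av)^2\ge\frac c{1+|b|}\Big(u-\frac a\beta v\Big)^2 .
$$
This also gives (4.3). ∎

**Theorem 4.2.** *Let $n\ge5$ and $\Delta\ge C$. There are strongly self-concordant functions $f_1,f_2$ with $M=1$ such that, on their respective sublevel sets,*
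$$
N_{S_\Delta}(f_1)\ge c\,\Delta^{5/24},\qquad E_{S_\Delta}(f_2)\ge c\,\min\{n\Delta^{5/24},\Delta^{5/8}\}.
$$

*Proof.* Let $1\le m\le\nu$, $r:=\nu^{6/5}$ and $\sigma:=\nu^{4/5}$. Then
$$
\sigma\le\nu\le r,\qquad r\sigma=\nu^2,\qquad\sigma^3=r^2 .
$$
Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(t)=t$ near $0$ and $\chi(t)=1$ for $t\ge1/4$. For $x,y\in\mathbb R^{3m}$ put $\zeta_i:=(x_i/\sigma,\ y/r-e_i)$ and
$$
F(x,y):=\sum_{i=1}^{3m}\chi(|\zeta_i|^2)\,g(x_i,y_i)+B\left(|x|^3+|x|^2+|y|^2\right)+\big(|(x,y)|-r\big)_+^3 ,
$$
where the absolute constant $B\ge1$ is chosen below. The $i$-th cutoff differs from $1$ only in $R_i:=\{|\zeta_i|<1/2\}$, and these sets are disjoint.

*The term with a cutoff.* In $R_j$, write $\xi:=x_j/\sigma$ and $\beta:=(\nu+y_j)/r\in[\frac12,\frac52]$. By (4.2), the $j$-th term equals
$$
\sigma^3\xi^2\gamma(\zeta_j),\qquad\gamma(\zeta_j):=\frac{\chi(|\zeta_j|^2)}{\sqrt{(\sigma\xi/r)^2+\beta^2}+\beta}. \tag{4.4}
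$$
The derivatives of $\gamma$ up to order three are at most $C$. Also $\gamma\ge c|\zeta_j|^2$ and $|\nabla\gamma|\le C\sqrt\gamma$. For a direction $(u,v)$, let $\dot\xi:=u_j/\sigma$ and $\dot\zeta:=(\dot\xi,v/r)$. The second derivative of (4.4) is
$$
\begin{aligned}
\sigma^3\left(2\gamma\dot\xi^2+4\xi\dot\xi\,D\gamma[\dot\zeta]+\xi^2D^2\gamma[\dot\zeta,\dot\zeta]\right)
&\ge\sigma^3\left(\gamma\dot\xi^2-C\xi^2|\dot\zeta|^2\right)\\
&\ge c\,\sigma|\zeta_j|^2u_j^2-C\left(|x|u_j^2+|v|^2\right).
\end{aligned}
$$

Let $q^2$ denote the second derivative of $F$ at $(x,y)$ in the direction $(u,v)$, and let $I:=\{i:(x,y)\notin R_i\}$. The Hessian of $|x|^3$ is at least $3|x|$ times the identity. So for $B$ large enough,
$$
q^2\ge(1+|x|)|u|^2+|v|^2+\sum_{i\in I}g_i''+c\,\sigma|\zeta_j|^2u_j^2 . \tag{4.5}
$$
Here $g_i''$ is the second derivative of $g(x_i,y_i)$, and the last term is present only when $(x,y)\in R_j$.

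*Property (F1).* The terms with $i\in I$ depend on disjoint pairs of variables, so their sum has third derivative at most $C$. The same holds for (4.4), because $r\ge\sigma$. The third derivative of a radial function $\varphi(\rho)$ is at most $C(|\varphi'''|+|\varphi''|/\rho+|\varphi'|/\rho^2)$, which handles the two cubic terms.

*Property (F2).* By (4.5), $|u|^2+|v|^2\le q^2$. The last term of $F$ has Hessian at least $r$ times the identity when $|y|\ge2r$. Thus, if $|x|\ge\nu/2$ or $|y|\ge2r$, then $q^2\ge\nu|u|^2/2$. In that case $\tau|u|_1^2\le6q^2$, and any $j$ works.

Assume now $|x|<\nu/2$ and $|y|<2r$. Let $\alpha:=\sum_{i\in I}|u_i|$ and $t:=(\sum_{i\in I}y_i^2)^{1/2}$. Summing (4.3) and using the Cauchy–Schwarz inequality and (4.5), we obtain
$$
\alpha^2\le C\,\frac{m\nu+\sqrt m\,t+|x|^2}{\nu^2}\,q^2 . \tag{4.6}
$$
If $|x|\le\sqrt{m\nu}$, then (4.6) and $t\le2\nu^{6/5}$ give $\tau\alpha^2\le Cq^2$. If $|x|>\sqrt{m\nu}$, the same bound follows from $\alpha^2\le3m|u|^2\le3mq^2/|x|$. This proves (F2) when $I$ contains all indices.

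If $(x,y)\in R_j$, it remains to bound $\tau\alpha|u_j|$. Since $|\zeta_j|\ge t/r$, (4.5) gives
$$
u_j^2\le\frac{Cq^2}{1+|x|+t^2/\sigma^2}.
$$
The numerator in (4.6) is at most $m\nu(1+t/\nu+|x|)\le2m\nu(1+|x|+t^2/\sigma^2)$. Hence $\alpha^2u_j^2\le Cq^4/\tau^2$, as required.

*Property (F3).* Let $z_j:=(0,re_j)$. There $\zeta_j=0$, so (4.4) has zero Hessian and $\partial^2F/\partial x_j^2=2B$. Moreover, $F\ge0$ and $F(z_j)=Br^2$.

*Conclusion.* Restrict $F$ to the hyperplane $\sum_iy_i=r$, which contains every $z_j$, and identify it isometrically with $\mathbb R^{6m-1}$, keeping the coordinates $x$. If $n>6m-1$, add the squares of the remaining coordinates. Both operations preserve (F1)–(F3).

Apply Lemma 4.2 with a ball $U$ around $z_1$ on which $F\le Br^2+1$. Then $f-f^*\le(B+3)r^2$ on $U$ and at every $z_j$. Choose $\nu$ so that $M_0^2(B+3)r^2=\Delta$. For $\Delta\ge C$ we have $\nu\ge1$, and $\nu$ is a constant multiple of $\Delta^{5/12}$. The set $S_\Delta$ of $M_0^2f$ contains $U$ and the points $z_j$. Now use (4.1) with $m=1$ and with $m=\lfloor\min\{(n+1)/6,\nu\}\rfloor$. ∎

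Finally, we compare the pure Newton method with the cubic Newton method of [9], whose step minimizes
$$
\nabla f(x_k)^Th+\tfrac12\|h\|_{x_k}^2+\tfrac L6\|h\|^3 . \tag{4.7}
$$

**Corollary 4.1.** *For every $\kappa\ge2$ there is a strongly self-concordant $f$ on $\mathbb R^3$, with $M=1$, that has the following property. For every norm, and every Lipschitz constant $L$ of $H$ in that norm, there are $b$ and $x_0$ such that, on $f(x)-b^Tx$, the pure Newton method reaches accuracy $1/200$ in two steps and the method (4.7) needs at least $c\,\kappa^{1/4}$ steps.*

*Proof.* Take $f=f_1$ from Theorem 4.1. Rescale the norm and $L$, leaving (4.7) unchanged, so that the largest valid $\mu$ is $1$. Then $L\ge c\sqrt\kappa$, and there are $x_0,u$ with $\|u\|_{x_0}=1$ and $\|u\|\ge0.7$.

Let $b:=\nabla f(x_0+u/2)$, so that the minimizer is $x^*=x_0+u/2$. By (2.1), $\lambda(x_0)\le\int_0^{1/2}(1+s)\,ds=5/8$. By convexity, the initial gap is at most $5/16$.

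For the pure Newton method, Theorem 2.1 gives $\lambda(x_1)\le1/4$ and $\lambda(x_2)\le1/25$. The gap of a standard self-concordant function is at most $\lambda^2$ when $\lambda\le0.68$ [1, §9.6.3], so two steps suffice.

A step $h_k$ of (4.7) is optimal along its own ray, so the model value is at most $-L\|h_k\|^3/3$. The model bounds the change in the objective from above, and hence $\sum_k\|h_k\|^3\le1/L$. If $x_J$ has gap at most $1/200$, then $\|x_J-x^*\|\le1/10$. By Hölder's inequality,
$$
\tfrac14\le\|x_J-x_0\|\le J^{2/3}L^{-1/3}.
$$
Thus $J\ge\sqrt L/8$. ∎

On the same problems, the scheme of Corollary 3.1 needs a number of steps bounded by an absolute constant, with one norm $p$ for all $b$. The obstruction in Corollary 4.1 comes from very small balls. It concerns the method with a fixed parameter $L$, and we do not claim it for adaptive variants.

## 5 Conclusions

Strong self-concordance lies between two fixed-norm assumptions. It follows from strong convexity with a Lipschitz Hessian, and it implies strong convexity with a Zygmund Hessian, with an absolute constant in both directions. The norm cannot in general be Euclidean, and from dimension three on the Zygmund condition cannot be replaced by the Lipschitz one. We found the exact order of the loss in terms of the Hessian ratio for $n\ge3$, and in terms of the sublevel set for $n\ge5$. The sharp sublevel-set exponents for $n=3,4$ remain open.
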